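# Is normalisation the price of a certified conversion checker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lennon-Bertrand certified a type-directed and a term-directed conversion checker under three hypotheses: injectivity of type constructors, injectivity of term constructors and neutrals, and deep normalisation. His object theory is Martin-Löf type theory with one universe, natural numbers, empty and identity types, and functions and pairs with their η-laws. For the same theory, we replace these hypotheses by a single logical one, Σ₁-soundness, and show that no algorithm can be fully certified with less. Precisely, Heyting arithmetic proves that Σ₁-soundness, deep normalisation, total correctness of the two checkers, and the existence of *any* program deciding conversion or typing are equivalent. Hence the theory, if consistent, cannot verify any decision procedure for its own conversion. The proofs translate the theory into itself. The central translation turns a diverging term into an infinite natural number.

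## 1 Introduction

**The price of a verified kernel.** A verified conversion checker comes with three guarantees: its positive answers are right, its negative answers are right, and it terminates. Lennon-Bertrand [15] identified properties of the type system that suffice for each of them, for two realistic checkers. All three guarantees use injectivity of type constructors. The second also uses injectivity properties of terms, and the third uses *deep normalisation*, the termination of iterated weak-head reduction and η-expansion on open terms.

Two of these hypotheses have since been revisited. Carneiro et al. [6], following Coquand and Huber [9], prove injectivity of type constructors for closely related theories in a weak meta-theory. Felicissimo, Lennon-Bertrand and Leray [11] derive algorithmic normalisation from injectivity and the mere existence of normal forms. In all these works, termination still rests on a normalisation theorem for open terms.

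Must it? Normalisation implies consistency, so a theory cannot prove that a checker based on reduction terminates. This argument does not cover a cleverer program, which might decide conversion without computing normal forms. We determine what full certification requires, for these checkers and for every other.

**Infinite numbers.** Call a closed term $n:\mathbb N$ *bounded* if, for some $k$, it is not convertible to any term $\mathsf S^k u$. Boundedness of all such terms looks much weaker than normalisation. It does not mention reduction, and it can be read off the set-theoretic model. It also follows from the existence of a decision procedure, since an infinite number would provide unlimited fuel for simulating a machine.

Yet boundedness implies all the hypotheses of [15]. One translation attaches to each term a number that exposes a successor for every reduction step. Another closes open terms and computes the codes of their normal forms inside the theory.

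**Summary of results.** All the properties above are true in a strong meta-theory [1, 2], so we compare them over a weak one, Heyting arithmetic (HA). The object theory is that of [15], with one universe and no definitional unit type. Our main result is Theorem 9, summarised in Figure 1. The proofs have not been mechanised.

| Guarantee | Sufficient in [15] | This paper, over HA |
|---|---|---|
| Termination of either checker | type injectivity, deep normalisation | equivalent to Σ₁-soundness |
| Full correctness of both checkers | type and term injectivities, deep normalisation | equivalent to Σ₁-soundness |
| Some program decides conversion, or typing | as in the previous line | equivalent to Σ₁-soundness |

*Figure 1. Sufficient conditions and exact conditions.*

- Section 2 fixes the system and states the theorem.
- Section 3 sets up the translations and proves injectivity of type constructors in HA.
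- Section 4 derives boundedness from decidability and from Σ₁-soundness.
- Section 5 derives normalisation and the term-level injectivities from boundedness.
- Section 6 draws the consequences for algorithms, and Section 7 discusses related work.

## 2 The declarative system and its properties

### 2.1 Definitions

**The type system.** MLTT is the system of [15, App. A]. Its raw terms are the variables and the following forms.

| Type former | Constructors | Eliminators |
|---|---|---|
| $\mathsf U$ | the other type formers, as codes | |
| $\Pi x{:}A.B$ | $\lambda x{:}A.t$ | $t\,u$ |
| $\Sigma x{:}A.B$ | $(t,u)_{x:A.B}$ | $\pi_1t,\ \pi_2t$ |
| $\mathbb N$ | $0,\ \mathsf S\,t$ | $\mathsf{rec}(n;x.P;u;x.y.s)$ |
| $\bot$ | | $\mathsf{abort}(e;x.P)$ |
| $\mathsf{Id}(A,a,b)$ | $\mathsf{refl}_{A,a}$ | $\mathsf J(A,a,b,e;x.y.P;d)$ |

The eliminator $\mathsf J$ carries both endpoints, as in the formalisation accompanying [15]. The printed rules there leave $b$ implicit.

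The judgments are $\vdash\Gamma$, $\Gamma\vdash A$, $\Gamma\vdash t:A$, $\Gamma\vdash A\equiv B$ and $\Gamma\vdash t\equiv u:A$. Terms of $\mathsf U$ are types, called *small*. Motives $P$ are arbitrary types. Conversion is the typed congruence generated by the β-rules and by η for $\Pi$ and $\Sigma$.

We write $\bar k$ for numerals, and $\mathsf{case}(n;u;x.s)$ for a recursor that ignores its recursive call, dropping $x$ when it is unused. Addition recurses on its left argument. We omit annotations that the stated types determine. Primitive recursive functions are represented by closed terms that compute on numerals, and HA is interpreted in MLTT with formulas as small types.

We freely use weakening, substitution (including by convertible substitutions), context conversion, validity, and generation, that is, inversion of typing up to conversion. None of these needs injectivity. By validity, we may assume in inductions that each rule has premises typing all its parameters.

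**Lemma 1 (Small conversion).** *If $\Gamma\vdash A\equiv B$ and one of $A,B$ is small, then $\Gamma\vdash A\equiv B:\mathsf U$.*

*Proof.* By induction on the derivation. For a congruence, generation shows that the type components of the small side are small. We apply the induction hypothesis, then the congruence for codes. The other cases follow directly, using validity for transitivity. ∎

**Normal forms and reduction.** Weak-head reduction $t\to t'$ contracts a β-redex at the root, or reduces the principal argument of an eliminator. It is deterministic. A *neutral* is a stack of eliminators on a variable. A *weak-head normal form* (whnf) is a neutral, or is headed by a constructor or a type former. A *canonical type* is neutral or headed by a type former. It is *positive* unless that former is $\Pi$ or $\Sigma$.

### 2.2 Meta-theory

The first three properties are the hypotheses of [15].

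**Property 2 (Injectivity and no-confusion of type constructors).** Two convertible canonical types either are both neutral and convertible at $\mathsf U$, or have the same former and convertible components.

This property gives *preservation*: a well-typed term is convertible to its reducts. It also gives *classification*: a whnf of a canonical type is neutral or is a constructor of that type [15, §2.2]. Induction on terms, with generation, then gives *progress* (an irreducible well-typed term is a whnf) and *uniqueness of types* up to conversion.

Neutral comparison $\Gamma\vdash n\sim n':T$ is the least relation that relates each variable to itself at its type and is closed under conversion of $T$ and under the congruences for eliminators. In these congruences, principal arguments are related by $\sim$ and the others by $\equiv$. Neutral comparison implies conversion.

**Property 3 (Term-level injectivities).**

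- (a) Two whnfs convertible at a positive type are both neutral, or have the same constructor and convertible arguments.
- (b) If $n,n'$ are neutral and $\Gamma\vdash n\equiv n':T$, for any type $T$, then $\Gamma\vdash n\sim n':T$.

Being *deeply normalising* (d.n.) is defined inductively [15, App. A.4]. A term $t$ is d.n. at $T$ if $t$ and $T$ reduce to whnfs $t'$ and $T'$ such that one of the following holds.

- $T'=\Pi x{:}A.B$, and $t'x$ is d.n. at $B$ in the extended context.
- $T'=\Sigma x{:}A.B$, and $\pi_1t'$ and $\pi_2t'$ are d.n. at $A$ and $B[\pi_1t'/x]$.
- $T'$ is positive, and $t'$ is a d.n. neutral or a constructor with d.n. arguments.

A d.n. neutral comes with an inferred type. It is a variable, or it eliminates a d.n. neutral whose inferred type reduces to the appropriate former, with d.n. argument, or d.n. motive and branches. A type is d.n. if it reduces to a d.n. neutral or to a former with d.n. components. The annotations $A,a,b$ of $\mathsf{refl}$ and $\mathsf J$ are not inspected.

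**Property 4 (Deep normalisation).** All well-formed types and well-typed terms are d.n.

The next three properties concern closed terms only.

**Property 5 (Σ₁-soundness).** For every primitive recursive $f$, if $\Sigma x{:}\mathbb N.\mathsf{Id}(\mathbb N,f\,x,0)$ has a closed inhabitant, then $f(k)=0$ for some $k$.

**Property 6 (Canonicity).** Every closed term of type $\mathbb N$ is convertible to a numeral.

**Property 7 (Boundedness).** Every closed $n:\mathbb N$ has a *bound*: a number $k$ such that $\vdash n\equiv\mathsf S^ku:\mathbb N$ holds for no $u$.

### 2.3 The checkers

The two conversion checkers of [15, §3] reduce their inputs to whnfs, compare heads, and recurse on subterms. The *typed* checker η-expands according to the type. The *untyped* one does so when a constructor meets a neutral. Both take two well-formed types, or two terms of a common type, and all guarantees refer to such inputs.

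A checker is *positively sound* if its positive answers are right, and *negatively sound* if its negative answers are right. It is a *decision procedure* if it is both and terminates.

**Theorem 8 (Lennon-Bertrand [15, §4.1–4.2]).** *Assume Property 2. Both checkers are positively sound. Under Property 3 they are negatively sound, and under Property 4 they terminate. The same holds for the bidirectional type checker built on either.*

The proof of this theorem consists of inductions on terms, derivations and runs, with arithmetical induction hypotheses. We use it as a theorem of HA.

A *separator* is a program that halts on every closed term of type $\mathbb N$, accepts those convertible to $0$, and rejects those convertible to $\bar1$.

**Theorem 9 (Main theorem).** *HA proves that the following statements about MLTT are equivalent, and that each implies Properties 2 and 3.*

1. *Σ₁-soundness.*
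2. *Boundedness.*
3. *Canonicity.*
4. *Deep normalisation.*
5. *Both conversion checkers, and the type checkers built on them, are decision procedures.*
6. *At least one of the two conversion checkers terminates.*
7. *Some program decides conversion between terms of a common type.*
8. *Some program decides whether a raw term has a given well-formed type.*
9. *There is a separator.*

All arguments towards this theorem are constructive inductions on numbers, terms or derivations, with arithmetical induction hypotheses. They are to be read in HA.

## 3 Syntactic translations

### 3.1 Types with attributes

Our translations attach data to types and store these data in the universe, in the manner of [4, 5, 17]. We treat their common structure once.

A *translation* maps each raw term $t$ to a raw term $t^*$, and each raw type $A$ to a fixed finite list of *attributes*. An attribute is a type or a term, possibly with parameters, whose signature may mention earlier attributes. The first attribute is a type, the *carrier* $[\![A]\!]$. There are two kinds of translation.

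- In a *plain* translation the carrier has no parameter, $x^*=x$, and $(\Gamma,x{:}A)^*=\Gamma^*,x{:}[\![A]\!]$.
- In a *displayed* translation the carrier has a parameter $z:A$, the variable $x^*$ is new, and $(\Gamma,x{:}A)^*=\Gamma^*,x{:}A,x^*{:}[\![A]\!](x)$.

In this subsection we write $[\![A]\!](t)$ in both cases. For a substitution $\sigma$, we let $\sigma^*$ send $x^*$ to $(\sigma x)^*$ and, in the displayed case, $x$ to $\sigma x$.

When the type attributes are small, abstracting the parameters turns the list of attributes into a tuple. The type of such tuples is an iterated $\Sigma$-type, which we always take as the carrier of $\mathsf U$.

If $A$ is headed by a type former, a *clause* gives its attributes, and $A^*$ is their tuple. Otherwise $A$ is a variable or a clause gives $A^*$, and the attributes of $A$ are the projections of $A^*$. A clause is a fixed expression in the translations of the immediate subterms, using attributes for those in type position. It may instantiate their bound variables. In the displayed case it may also mention the subterms themselves.

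To check a rule, we replace the translations of its parameters by arbitrary data, typed as its premises prescribe. A substitution $\sigma$ in the rule acts on these data as $\sigma^*$. The translation is *sound* if the following are derivable, uniformly in such data.

- **(T1)** The clause for each formation, introduction and elimination rule has the prescribed type. For formers other than $\mathsf U$, its type attributes are small under the premises of the rule for codes.
- **(T2)** The clauses satisfy the β- and η-rules.

Replacing typing rules by congruence rules in the derivation for (T1) shows that a clause maps convertible data to convertible results. We call this *congruence of clauses*.

**Lemma 10 (Translation).** *For a sound translation:*

- *(a) Well-formed contexts have well-formed translations, and types have well-typed attributes. If $\Gamma\vdash t:A$, then $\Gamma^*\vdash t^*:[\![A]\!](t)$. Convertible terms have convertible translations, and convertible types have convertible attributes.*
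- *(b) For well-typed $t$ and $\sigma$ we have $(t\sigma)^*\equiv t^*\sigma^*$, and likewise for the attributes of types.*
- *(c) The attributes of a small type $A$ are convertible to the projections of $A^*$.*

*Proof.* Call a raw term *good* in a context $\Theta$ if it is not headed by a type former, or if its attributes are well typed in $\Theta$ and its type attributes are small. By definition in the first case, and by β in the second, we have:

(†) If $A$ is good and $\Theta\vdash A^*:[\![\mathsf U]\!](A)$, then the attributes of $A$ are convertible to the projections of $A^*$.

Call $\sigma$ good if $\Theta\vdash\sigma^*:\Gamma^*$ and its components are good. We prove (a) by induction on derivations, together with:

(b′) If $\Gamma\vdash t:A$ and $\sigma$ is good, then $t\sigma$ is good and $\Theta\vdash(t\sigma)^*\equiv t^*\sigma^*$. If $\Gamma\vdash A$, the attributes of $A\sigma$ are convertible to those of $A$ under $\sigma^*$.

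The variable case is immediate. Consider a formation, introduction or elimination rule. The substitutions occurring in it are good, by the induction hypotheses at the identity substitution and by (T1). So (b′) for the premises lets us pull these substitutions out of the translated types. The induction hypotheses then provide data as required in (T1), using (†) for the components of a code. This gives (a).

For (b′), the two sides are the same clause applied to two families of data. These are convertible by the induction hypotheses, where $\sigma$ is extended by the identity under binders. We conclude by congruence of clauses. Goodness of $t\sigma$ is the smallness part of (T1).

The two rules passing from terms of $\mathsf U$ to types follow from (†). Congruence rules follow from congruence of clauses, with (†) and Lemma 1 for codes. The β- and η-rules follow from (T2) and (b′). The rules for contexts, type conversion and equivalence are immediate.

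Finally, every well-typed substitution is good, by induction on its length. This gives (b), and (†) gives (c). ∎

### 3.2 Injectivity of type constructors

That Property 2 needs no normalisation is known [6, 9]. The systems treated there differ from ours, so we include a proof.

**Erasure.** Let $\lambda_{SP}$ be the untyped λ-calculus with β, η, pairs and surjective pairing. Støvring [20] shows, by a finitary confluence argument, that it is conservative over the pure βη-calculus. In particular it does not equate distinct variables.

The erasure $\lfloor t\rfloor$ into $\lambda_{SP}$ keeps variables, abstractions, applications, pairs and projections, without annotations. It sends a term headed by a type former $F$ to a reserved variable $c_F$. Using a fixed-point combinator, choose $R$ with $R\,u\,s\,n=n\,u\,(\lambda x.s\,x\,(R\,u\,s\,x))$. Put

$$\lfloor0\rfloor=\lambda uv.u,\qquad\lfloor\mathsf S\,t\rfloor=\lambda uv.v\lfloor t\rfloor,\qquad\lfloor\mathsf{rec}(n;x.P;u;x.y.s)\rfloor=R\lfloor u\rfloor(\lambda xy.\lfloor s\rfloor)\lfloor n\rfloor,$$

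$$\lfloor\mathsf{refl}\rfloor=\lambda d.d,\qquad\lfloor\mathsf J(A,a,b,e;x.y.P;d)\rfloor=\lfloor e\rfloor\lfloor d\rfloor,\qquad\lfloor\mathsf{abort}(e;x.P)\rfloor=\lfloor e\rfloor.$$

Erasure commutes with substitution. By induction on derivations, convertible terms or types have equal erasures.

**Lemma 11 (No-confusion).** *Convertible canonical types are both neutral or have the same former. Moreover $\lfloor\bar k\rfloor\ne\lfloor\mathsf S^{k+1}u\rfloor$ for all $k,u$. Hence distinct numerals are not convertible.*

*Proof.* Distinct formers erase to distinct variables. The erasure of a neutral equals a variable $x$ under a stack of applications and projections. Let $c$ be fresh. By wrapping $c$ in dummy abstractions and in pairs $(M,M)$, we obtain a term that this stack evaluates to $c$, whatever its arguments. Substituting it for $x$ would turn $\lfloor n\rfloor=c_F$ into $c=c_F$.

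If $\lfloor\bar k\rfloor=\lfloor\mathsf S^{k+1}u\rfloor$, taking predecessors gives $\lfloor0\rfloor=\lfloor\mathsf S\,u\rfloor$. Applying both sides to $c$ and $\lambda x.c'$ equates two distinct variables. ∎

**Proposition 12.** *Property 2 holds.*

*Proof.* We use a displayed translation with the following attributes:

- the carrier, and a default element $\delta_A(z):[\![A]\!](z)$;
- a type $\mathrm{dom}_A$, and a family of types $\mathrm{cod}_A$ over it;
- a type $\mathrm{car}_A$, and two elements of it.

For $\Pi x{:}A.B$ and $\Sigma x{:}A.B$, the second group is $A,B$. For $\mathsf{Id}(A,a,b)$, the third is $A,a,b$. In all other clauses, the types in these two groups are $\mathbb N$ and the terms are $0$.

The first group is given below, where $\mathsf{tr}\,z=\mathsf J(A,a,b,z;x.y.[\![A]\!](x);a^*)$.

| Type | Carrier at $z$ | Default at $z$ |
|---|---|---|
| $\mathsf U$ | tuples of attributes | all types $\mathbb N$, all terms $0$ |
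| $\mathbb N,\ \bot$ | $\mathbb N$ | $0$ |
| $\Pi x{:}A.B$ | $\Pi x{:}A.\Pi x^*{:}[\![A]\!](x).[\![B]\!](z\,x)$ | $\lambda x\,x^*.\delta_B(z\,x)$ |
| $\Sigma x{:}A.B$ | $(\Sigma x^*{:}[\![A]\!](x).[\![B]\!](\pi_2z))[\pi_1z/x]$ | $(\delta_A(x),\delta_B(\pi_2z)[\delta_A(x)/x^*])[\pi_1z/x]$ |
| $\mathsf{Id}(A,a,b)$ | $\Sigma k{:}\mathbb N.\mathsf{Id}([\![A]\!](b),\mathsf{tr}\,z,\mathsf{case}(k;b^*;\mathsf{tr}\,z))$ | $(\bar1,\mathsf{refl})$ |

On terms, put

$$(\lambda x.t)^*=\lambda x\,x^*.t^*,\quad(t\,u)^*=t^*\,u\,u^*,\quad(t,u)^*=(t^*,u^*),\quad(\pi_it)^*=\pi_it^*,$$

$$0^*=0,\quad(\mathsf S\,n)^*=n^*,\quad\mathsf{refl}^*=(0,\mathsf{refl}).$$

These clauses are well typed. They satisfy β and η for $\Pi$ and $\Sigma$ by the same rules in the target.

For an eliminator with motive $P$, let $E$ be the same eliminator applied to the variables of the motive. Put $Q=[\![P]\!](E)$ and $q=\delta_P(E):Q$. Both depend on $x,x^*$, and for $\mathsf J$ also on $y,y^*$. Define $\mathsf{abort}(e;x.P)^*=q(e,e^*)$ and

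$$\mathsf{rec}(n;x.P;u;x.y.s)^*=\mathsf{rec}\big(n;\ x.Q(x,n^*);\ \mathsf{case}(n^*;u^*;j.q(0,\mathsf Sj));\ x.y^*.s^*[n^*/x^*,E/y]\big).$$

This has type $Q(n,n^*)$. Its two β-rules hold because $0^*=0$ and $(\mathsf S\,n)^*=n^*$.

For $\mathsf J$, eliminating first $y$ and then $h$ gives a term

$$H(x,y):\Pi x^*{:}[\![A]\!](x).\ \Pi h{:}\mathsf{Id}([\![A]\!](x),\mathsf{tr}\,y,x^*).\ Q(x,x^*,y,(0,h))$$

with $H(a,\mathsf{refl})\,a^*\,\mathsf{refl}\equiv d^*$. Define

$$\mathsf J(A,a,b,e;x.y.P;d)^*=\mathsf{case}\big(\pi_1e^*;\ H(b,e)\,b^*;\ k.\lambda h.q(b,b^*,e,(\mathsf Sk,h))\big)\,(\pi_2e^*).$$

By η for pairs this has type $Q(b,b^*,e,e^*)$, and it computes to $d^*$ on $\mathsf{refl}$. So the translation is sound.

Suppose $\Gamma\vdash\Pi x{:}A.B\equiv\Pi x{:}A'.B'$. Lemma 10(a), applied to dom and cod, gives $\Gamma^*\vdash A\equiv A'$ and $\Gamma^*,x{:}A\vdash B\equiv B'$. Define $\Gamma\vdash\iota:\Gamma^*$ by sending each $y:C$ of $\Gamma$ to itself, and $y^*$ to $\delta_C(y)\iota$. It fixes $A,A',B,B'$, so both conversions hold over $\Gamma$. The cases of $\Sigma$ and $\mathsf{Id}$ are identical. Lemmas 11 and 1 supply the rest of Property 2. ∎

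From now on, Property 2 and its consequences are available unconditionally.

## 4 Two sources of boundedness

### 4.1 Decidability

**Proposition 13 (Diagonalisation).** *If there is a separator, boundedness holds.*

*Proof.* Fix a machine model whose configurations are numbers, with primitive recursive functions $\mathsf{step}$, $\mathsf{out}$ and $\mathsf{final}$. The last is nonzero exactly on halted configurations. Put

$$\mathsf{run}\,m=\mathsf{rec}\big(m;\ x.\mathbb N\to\mathbb N;\ \lambda c.0;\ x.g.\lambda c.\mathsf{case}(\mathsf{final}\,c;\ g\,(\mathsf{step}\,c);\ \mathsf{out}\,c)\big).$$

Suppose the configuration $c$ halts after $j$ steps with output $v$. Induction on $j$ gives $\mathsf{run}\,(\mathsf S^{j+1}u)\,\bar c\equiv\bar v$ for every $u:\mathbb N$.

Let $n:\mathbb N$ be closed. By Kleene's recursion theorem, there is a program that computes its own initial configuration $c$ and calls the separator on $\mathsf{run}\,n\,\bar c$. It outputs $1$ if the separator accepts, and $0$ otherwise. The query is closed and has type $\mathbb N$, so the program halts, say after $j$ steps with output $v$.

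If $n\equiv\mathsf S^{j+1}u$, the query is convertible to $\bar v$. When $v=1$, the separator has accepted a term convertible to $\bar1$. When $v=0$, it has rejected a term convertible to $0$. Both are impossible, so $j+1$ bounds $n$. ∎

### 4.2 Σ₁-soundness

A *decoration* is a plain translation whose only further attribute is a family of types, and which is homomorphic on all carriers except that of $\mathsf U$, and on all terms except codes. For instance $[\![\Pi x{:}A.B]\!]=\Pi x{:}[\![A]\!].[\![B]\!]$ and $(t\,u)^*=t^*u^*$. A decoration is sound as soon as the clauses for its family are well formed and preserve smallness: the rest of (T1) and (T2) consists of instances of the rules themselves.

**Proposition 14 (Internal realisability).** *Σ₁-soundness implies boundedness.*

*Proof.* Code the terms of $\lambda_{SP}$ by numbers, so that every number is a code. Derivable equality of coded terms is a Σ₁ relation, hence a small family $c\approx c'$ in MLTT. For an untyped term $M$ with variables $\vec x$, let $M\{\vec c\}:\mathbb N$ compute the code of $M$ with the terms coded by $\vec c$ substituted for $\vec x$. The following facts are provable in HA, so the corresponding types are inhabited in MLTT.

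- $\approx$ is an equivalence relation, respected by $M\{-\}$.
- $x_i\{\vec c\}\approx c_i$, and $(M[\vec N/\vec y])\{\vec c\}\approx M\{\vec N\{\vec c\}\}$.
- $M\{\vec c\}\approx N\{\vec c\}$, whenever $M=N$ in $\lambda_{SP}$.

Write $c\cdot c'$ and $\mathsf p_ic$ for application and projection on codes, and $\mathsf{num}\,k$ for the code of $\lfloor\bar k\rfloor$.

We decorate types with a family $\mathrm{Re}_A(z,c)$, where $z:[\![A]\!]$ and $c:\mathbb N$. We write $c\Vdash_Az$ for $\Sigma c'{:}\mathbb N.(c\approx c')\times\mathrm{Re}_A(z,c')$, which is closed under $\approx$ by construction. The clauses are

$$\mathrm{Re}_{\mathsf U}=\mathrm{Re}_\bot=\mathbb N,\qquad\mathrm{Re}_{\mathbb N}(z,c)=(c\approx\mathsf{num}\,z),\qquad\mathrm{Re}_{\mathsf{Id}(A,a,b)}(z,c)=(c\approx\lfloor\mathsf{refl}\rfloor\{\}),$$

$$\mathrm{Re}_{\Pi x:A.B}(z,c)=\Pi x{:}[\![A]\!].\Pi c'{:}\mathbb N.\ (c'\Vdash_Ax)\to(c\cdot c'\Vdash_Bz\,x),$$

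$$\mathrm{Re}_{\Sigma x:A.B}(z,c)=(\mathsf p_1c\Vdash_A\pi_1z)\times(\mathsf p_2c\Vdash_B\pi_2z)[\pi_1z/x].$$

Extend $\Gamma^*$ by $c_x:\mathbb N$ and a hypothesis $c_x\Vdash_Cx$ for each $x:C$ in $\Gamma$. We claim that if $\Gamma\vdash t:A$, then $\lfloor t\rfloor\{\vec c\}\Vdash_At^*$ is inhabited in this context. We argue by induction on the derivation. Lemma 10 handles the conversion rule and substitutions in types.

Variables, codes, constructors, applications and projections follow from the definitions and closure under $\approx$. For $\mathsf{abort}(e;x.P)$, eliminate $e^*:\bot$.

For $\mathsf J$, the hypothesis for $e$ gives $\lfloor t\rfloor\{\vec c\}\approx\lfloor d\rfloor\{\vec c\}$. It remains to show that $\lfloor d\rfloor\{\vec c\}$ realises $t^*$. Eliminating $e^*$ reduces this to the hypothesis for $d$.

For $\mathsf{rec}$, let $E$ be $t$ with the variable $x$ in place of $n$. We show $\lfloor E\rfloor\{\vec c,\mathsf{num}\,x\}\Vdash_PE^*$ by induction on $x$ inside MLTT. The base case is the hypothesis for $u$. The step is the hypothesis for $s$, with $c_x=\mathsf{num}\,x$, $y=E^*$ and $c_y=\lfloor E\rfloor\{\vec c,\mathsf{num}\,x\}$. Both use the β-equations for $\lfloor E\rfloor$. We then take $x=n^*$, and use the hypothesis $\lfloor n\rfloor\{\vec c\}\approx\mathsf{num}\,n^*$. This proves the claim.

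For closed $n:\mathbb N$, the claim shows that MLTT proves the Σ₁ sentence $\exists k.\ \lfloor n\rfloor\{\}\approx\mathsf{num}\,k$. By Σ₁-soundness, $\lfloor n\rfloor=\lfloor\bar k\rfloor$ for some $k$. By Lemma 11, $k+1$ bounds $n$. ∎

## 5 From boundedness to normalisation

### 5.1 Counting reduction steps

A translation that preserves conversion cannot count β-steps. One that does not preserve conversion risks breaking dependent typing. We therefore use two layers. Types depend only on a decoration, and the counting happens in a second layer on which no type depends.

**Potentials.** Decorate types with a family $\mathrm{Pot}_A(z)$, recording the cost of future uses of $z$. Write $V_A(z)=\mathbb N\times\mathrm{Pot}_A(z)$. The clauses are

$$\mathrm{Pot}_{\mathsf U}=\mathrm{Pot}_\bot=\mathrm{Pot}_{\mathsf{Id}(A,a,b)}=\mathbb N,\qquad\mathrm{Pot}_{\mathbb N}=\mathbb N\to\mathbb N,$$

$$\mathrm{Pot}_{\Pi x:A.B}(z)=\Pi x{:}[\![A]\!].\ \mathbb N\to\mathrm{Pot}_A(x)\to V_B(z\,x),$$

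$$\mathrm{Pot}_{\Sigma x:A.B}(z)=V_A(\pi_1z)\times V_B(\pi_2z)[\pi_1z/x].$$

The potential of a number is the stream of costs of its successive predecessors. Put $a::f=\lambda i.\mathsf{case}(i;a;j.f\,j)$ and $f^+=\lambda i.f(\mathsf Si)$. Then $(a::f)\,0\equiv a$ and, by η, $(a::f)^+\equiv f$.

Let $\Gamma^\sharp$ extend $\Gamma^*$ by $x^c:\mathbb N$ and $x^p:\mathrm{Pot}_A(x)$ for each $x:A$ in $\Gamma$.

**Costs.** A well-typed term is *labelled* if each abstraction in it is marked with a type of its body. A derivation provides labels. Substitution and reduction act on labels and keep them correct, by Property 2 and stability of typing under substitution.

For labelled $t$ we define a cost $\mathsf c(t)$ and a potential $\mathsf p(t)$, and write $\langle t\rangle$ for the pair $(\mathsf c(t),\mathsf p(t))$. Labels serve only to annotate this pair in the clause for abstraction.

| $t$ | $\mathsf c(t)$ | $\mathsf p(t)$ |
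|---|---|---|
| $x$ | $x^c$ | $x^p$ |
| a code, or $\mathsf{refl}$ | $0$ | $0$ |
| $0$ | $0$ | $\lambda i.0$ |
| $\mathsf S\,n$ | $0$ | $\mathsf c(n)::\mathsf p(n)$ |
| $\lambda x.b$ | $0$ | $\lambda x\,x^c\,x^p.\langle b\rangle$ |
| $(a,b)$ | $0$ | $(\langle a\rangle,\langle b\rangle)$ |
| an eliminator with principal argument $h$ | $\mathsf c(h)+\mathsf S(\pi_1r_t)$ | $\pi_2r_t$ |

It remains to define $r_t$. As before, $E$ is the eliminator $t$ applied to the variables of its motive.

| $t$ | $r_t$ |
|---|---|
| $h\,u$ | $\mathsf p(h)\ u^*\ \mathsf c(u)\ \mathsf p(u)$ |
| $\pi_ih$ | $\pi_i\,\mathsf p(h)$ |
| $\mathsf{abort}(h;x.P)$ | $\mathsf{abort}(h^*;x.V_P(E^*))$ |
| $\mathsf J(A,a,b,h;x.y.P;d)$ | $\mathsf J([\![A]\!],a^*,b^*,h^*;x.y.V_P(E^*);\langle d\rangle)$ |
| $\mathsf{rec}(h;x.P;u;x.y.s)$ | $G(h^*)\ \mathsf p(h)$ |

In the last line,

$$G(m)=\mathsf{rec}\big(m;\ x.(\mathbb N\to\mathbb N)\to V_P(E^*);\ \lambda f.\langle u\rangle;\ x.g.\lambda f.\langle s\rangle\theta\big),$$

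$$\theta=\big[\,f\,0/x^c,\ \ f^+/x^p,\ \ E^*/y,\ \ (f\,0+\mathsf S(\pi_1(g\,f^+)))/y^c,\ \ \pi_2(g\,f^+)/y^p\,\big].$$

**Lemma 15 (Typing and substitution).** *If $\Gamma\vdash t:A$ is labelled, then $\Gamma^\sharp\vdash\mathsf c(t):\mathbb N$ and $\Gamma^\sharp\vdash\mathsf p(t):\mathrm{Pot}_A(t^*)$. If $\sigma$ is well typed and labelled, then $\mathsf c(t\sigma)\equiv\mathsf c(t)\sigma^\sharp$ and $\mathsf p(t\sigma)\equiv\mathsf p(t)\sigma^\sharp$, where $\sigma^\sharp$ sends $x,x^c,x^p$ to $(\sigma x)^*,\mathsf c(\sigma x),\mathsf p(\sigma x)$.*

*Proof.* Both parts are by induction on $t$. By uniqueness of types and Lemma 10(a), it suffices to consider the type given by the rule for the head of $t$, using the label for an abstraction.

Constructors are well typed by β. For an eliminator, $r_t:V_A(t^*)$ by Lemma 10(b), and its branches are well typed by the β-rules for $E^*$. In the step of $G$, the type of $\langle s\rangle$ mentions none of $x^c,x^p,y^c,y^p$. So $\theta$ changes that type only by replacing $s^*$ with $s^*[E^*/y]\equiv E^*[\mathsf Sx/x]$, as required.

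For substitution, the two sides are the same clause applied to data that are convertible by the induction hypothesis and Lemma 10(b). ∎

**Proposition 16 (One successor per step).** *If $\Gamma\vdash t:A$ is labelled and $t\to t'$, then $\mathsf c(t)\equiv\mathsf S\,\mathsf c(t')$ and $\mathsf p(t)\equiv\mathsf p(t')$ in $\Gamma^\sharp$.*

*Proof.* By induction on the reduction step. The term $t$ is an eliminator, with principal argument $h$.

Suppose the step comes from $h\to h'$. Then $h^*\equiv h'^*$ by preservation, and $\mathsf p(h)\equiv\mathsf p(h')$ by induction. The term $r_t$ depends on $h$ only through these two terms, so $r_t\equiv r_{t'}$. Thus the potentials agree, and

$$\mathsf c(t)\equiv\mathsf S\,\mathsf c(h')+\mathsf S(\pi_1r_{t'})\equiv\mathsf S\,\mathsf c(t').$$

Otherwise $t$ is a redex and $\mathsf c(h)=0$. It suffices to show $r_t\equiv\langle t'\rangle$. For projections, for $\mathsf J$, and for $\mathsf{rec}$ at $0$, this is β-reduction of the well-typed term $r_t$. For an application it is β-reduction followed by Lemma 15.

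Finally let $h=\mathsf S\,n$ and $t_n=E[n/x]$. Then $r_t=G(\mathsf Sn^*)\,(\mathsf c(n)::\mathsf p(n))$ is convertible to $\langle s\rangle$ under the substitution that sends $x,x^c,x^p$ to $n^*,\mathsf c(n),\mathsf p(n)$, and $y,y^c,y^p$ to

$$t_n^*,\qquad\mathsf c(n)+\mathsf S\big(\pi_1(G(n^*)\,\mathsf p(n))\big)=\mathsf c(t_n),\qquad\pi_2(G(n^*)\,\mathsf p(n))=\mathsf p(t_n).$$

By Lemma 15 this is convertible to $\langle s[n/x,t_n/y]\rangle=\langle t'\rangle$. ∎

### 5.2 Normalisation by evaluation as a translation

The cost of an open term is open, whereas boundedness concerns closed terms. The next translation makes every context inhabited. It also computes codes of normal forms, by the reflection and reification of Berger and Schwichtenberg [3].

**Codes.** The tags $\mathtt{var},\mathtt{app},\mathtt{ne},\dots$ below are distinct positive numbers, each with a fixed arity of at most four. Put $\langle g,a_1,\dots,a_r\rangle=2^g3^{a_1}5^{a_2}\cdots$. This coding is injective, and its value exceeds each $a_i$.

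Let $D=\mathbb N\to\mathbb N$. An element of $D$ represents a code that depends on the next unused variable name. Each tag acts pointwise on $D$, by $g(v_1,\dots,v_r)=\lambda k.\langle g,v_1k,\dots,v_rk\rangle$. For $j:\mathbb N$, put $\mathsf{name}\,j=\lambda k.\langle\mathtt{var},j\rangle$.

We define a plain translation whose attributes, besides the carrier, are

$$q_A:D,\qquad{\uparrow_A}:D\to[\![A]\!],\qquad{\downarrow_A}:[\![A]\!]\to D.$$

For $F:D$ depending on $x:[\![A]\!]$, write

$$\nu x{:}A.F=\lambda k.\ F[{\uparrow_A}(\mathsf{name}\,k)/x]\ (\mathsf Sk).$$

**Adding neutral elements.** Let $O=\Sigma b{:}\mathbb N.\mathsf{case}(b;\mathbb N;D)$, a small type, with $\mathsf{none}=(0,0)$ and $\mathsf{some}\,v=(\bar1,v)$. Take a family $Q(o)$, a term $u:Q(\mathsf{none})$, and a term $w(o):D\to Q(o)$ defined for all $o:O$. Put

$$\mathsf{opt}(o;u;w)=\mathsf{case}\big(\pi_1o;\ \lambda i.\mathsf{case}(i;u;j.w(0,\mathsf Sj)(\lambda k.0));\ b.\lambda v.w(\mathsf Sb,v)\,v\big)\,(\pi_2o).$$

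By η this has type $Q(o)$. It computes to $u$ on $\mathsf{none}$, and to $w(\mathsf{some}\,v)\,v$ on $\mathsf{some}\,v$.

The carriers of $\Pi$ and $\Sigma$ are homomorphic, as are the translations of their constructors and eliminators. The other carriers are

$$[\![\mathsf U]\!]=\Sigma X{:}\mathsf U.\,D\times(D\to X)\times(X\to D),\qquad[\![\bot]\!]=D,\qquad[\![\mathbb N]\!]=\mathbb N\times O,$$

$$[\![\mathsf{Id}(A,a,b)]\!]=\Sigma o{:}O.\,\mathsf{Id}([\![A]\!],a^*,\mathsf{case}(\pi_1o;b^*;a^*)).$$

The last one branches on an endpoint rather than on a type, so it is well formed even when $A$ is large. Put

$$0^*=(0,\mathsf{none}),\qquad(\mathsf S\,n)^*=(\mathsf S(\pi_1n^*),\pi_2n^*),\qquad\mathsf{refl}^*=(\mathsf{none},\mathsf{refl}).$$

For a motive $P$ and a term $w:D\to[\![P]\!]$ depending on the variables of $P$, define

$$\mathsf{rec}^\circ(n;u;x.y.s;w)=\mathsf{rec}\big(\pi_1n;\ i.[\![P]\!][(i,\pi_2n)/x];\ \mathsf{opt}(\pi_2n;u;o.w[(0,o)/x]);\ i.y.s[(i,\pi_2n)/x]\big),$$

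$$\mathsf J^\circ(e;d;w)=\mathsf{opt}\big(\pi_1e;\ \lambda h.\mathsf J([\![A]\!],a^*,b^*,h;x.h'.[\![P]\!][(\mathsf{none},h')/y];d);\ o.\lambda v\,h.w[b^*/x,(o,h)/y]\,v\big)\,(\pi_2e).$$

By η for pairs, these have types $[\![P]\!][n/x]$ and $[\![P]\!][b^*/x,e/y]$. They satisfy the β-rules on $0^*$, $(\mathsf S\,n)^*$ and $\mathsf{refl}^*$, the successor case again using η. On $(0,\mathsf{some}\,v)$ and $(\mathsf{some}\,v,\mathsf{refl})$ respectively, they compute to the corresponding instance of $w\,v$.

**The remaining clauses.** The attributes are as follows.

| Type | $q$ | $\uparrow v$ | $\downarrow z$ |
|---|---|---|---|
| $\mathsf U$ | $\mathtt{univ}()$ | $(D,\mathtt{ne}(v),\lambda v'.v',\lambda v'.\mathtt{ne}(v'))$ | the $q$-component of $z$ |
| $\Pi x{:}A.B$ | $\mathtt{pi}(q_A,\nu x{:}A.q_B)$ | $\lambda x.{\uparrow_B}\mathtt{app}(v,{\downarrow_A}x)$ | $\mathtt{lam}(\nu x{:}A.{\downarrow_B}(z\,x))$ |
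| $\Sigma x{:}A.B$ | $\mathtt{sig}(q_A,\nu x{:}A.q_B)$ | $(x,{\uparrow_B}\mathtt{pr}_2(v))[{\uparrow_A}\mathtt{pr}_1(v)/x]$ | $\mathtt{pair}({\downarrow_A}x,{\downarrow_B}\pi_2z)[\pi_1z/x]$ |
| $\bot$ | $\mathtt{empty}()$ | $v$ | $\mathtt{ne}(z)$ |
| $\mathbb N$ | $\mathtt{nat}()$ | $(0,\mathsf{some}\,v)$ | $\mathsf{rec}^\circ(z;\mathtt{zero}();x.y.\mathtt{suc}(y);\lambda v.\mathtt{ne}(v))$ |
| $\mathsf{Id}(A,a,b)$ | $\mathtt{id}(q_A,{\downarrow_A}a^*,{\downarrow_A}b^*)$ | $(\mathsf{some}\,v,\mathsf{refl})$ | $\mathsf{opt}(\pi_1z;\mathtt{rfl}();\lambda v.\mathtt{ne}(v))$ |

For $t$ equal to $\mathsf{rec}(n;x.P;u;x.y.s)$, $\mathsf{abort}(e;x.P)$ or $\mathsf J(A,a,b,e;x.y.P;d)$, define $\kappa_t(v):D$ to be, respectively,

$$\mathtt{nrec}\big(v,\ \nu x{:}\mathbb N.q_P,\ {\downarrow_P}[0^*/x]\,u^*,\ \nu x{:}\mathbb N.\nu y{:}P.{\downarrow_P}[(\mathsf Sx)^*/x]\,s^*\big),$$

$$\mathtt{nabort}(v,\ \nu x{:}\bot.q_P),$$

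$$\mathtt{nj}\big(v,\ \nu x{:}A.\nu y{:}\mathsf{Id}(A,a,x).q_P,\ {\downarrow_P}[a^*/x,\mathsf{refl}^*/y]\,d^*\big).$$

Let $w_t=\lambda v.{\uparrow_P}\kappa_t(v)$. The translation $t^*$ is, respectively,

$$\mathsf{rec}^\circ(n^*;u^*;x.y.s^*;w_t),\qquad w_t[e^*/x]\,e^*,\qquad\mathsf J^\circ(e^*;d^*;w_t).$$

The typings and equations above establish (T1) and (T2) for the inductive types. For $\Pi$ and $\Sigma$, the conditions on terms are the rules themselves. Since $D$ and $O$ are small, the carriers preserve smallness. The translation is therefore sound.

**Closing a context.** A *scope* $\xi=(\Gamma,\ell,k)$ consists of a well-formed context, distinct numbers $\ell_x$ for its variables, and a number $k$ greater than all of them. Every well-formed context has a scope. The closed substitution $\vdash\rho:\Gamma^*$ sends each $x:A$ to $({\uparrow_A}(\mathsf{name}\,\bar\ell_x))\rho$. It does not depend on $k$. The scope $\xi.A$ adds $x:A$ with $\ell_x=k$, and has last component $k+1$.

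**Proposition 17 (Weak-head normalisation).** *Under boundedness, all well-typed terms and well-formed types reduce to whnfs, and canonicity holds.*

*Proof.* Let $\Gamma\vdash t:A$, and label $t$. Apply the present translation to $\Gamma^\sharp\vdash\mathsf c(t):\mathbb N$, and close it with the substitution $\rho$ of a scope for $\Gamma^\sharp$. The closed term $m=(\pi_1\mathsf c(t)^*)\rho:\mathbb N$ has a bound $k$.

Suppose $t$ could take $k$ steps. Proposition 16 would give $\mathsf c(t)\equiv\mathsf S^ku$ for some $u$. By the clause for the successor, $m\equiv\mathsf S^k((\pi_1u^*)\rho)$, which is impossible. So reduction stops, and by progress it stops at a whnf. A well-formed type is either headed by a former or small, so types are covered too.

There are no closed neutrals. Hence a closed $n:\mathbb N$ reduces to $0$ or to some $\mathsf S\,n'$, and we can repeat with $n'$. By preservation, a bound for $n$ limits the number of repetitions. So $n$ is convertible to a numeral. ∎

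### 5.3 Reading off normal forms

Fix a scope. For a well-typed neutral $n$, define $\hat n:D$ in $\Gamma^*$ by

$$\hat x=\mathsf{name}\,\bar\ell_x,\qquad\widehat{m\,u}=\mathtt{app}(\hat m,{\downarrow_A}u^*),\qquad\widehat{\pi_im}=\mathtt{pr}_i(\hat m),\qquad\hat t=\kappa_t(\hat m).$$

Here $A$ is a type of $u$, whose choice is irrelevant up to conversion. In the last equation, $t$ is any other eliminator, with principal argument $m$.

**Lemma 18 (Neutrals are reflected).** *If $\Gamma\vdash n:T$ is neutral, then $n^*\rho\equiv({\uparrow_T}\hat n)\rho$. If $T$ is a positive type, then $({\downarrow_T}({\uparrow_T}v))\rho\equiv\mathtt{ne}(v)\rho$ for every $v:D$.*

*Proof.* The first claim is by induction on $n$, using uniqueness of types and Lemma 10(b). For variables it is the definition of $\rho$. For applications and projections, we unfold $\uparrow$ at $\Pi$ and $\Sigma$. For another eliminator $t$, the principal argument translates under $\rho$ to ${\uparrow}\hat m$. The eliminator then computes to the corresponding instance of $w_t\,\hat m\equiv{\uparrow_P}\kappa_t(\hat m)$.

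The second claim can be read off the table when $T$ is headed by a former. If $T$ is neutral, the first claim gives $T^*\rho\equiv({\uparrow_{\mathsf U}}\hat T)\rho$. The last two components of this tuple are the identity and $\mathtt{ne}$. ∎

For the rest of this section, **assume boundedness**. For $F:D$ in $\Gamma^*$, let $\|F\|_\xi$ be the number whose numeral is convertible to $(F\rho)\,\bar k$. It exists by Proposition 17 and is unique by Lemma 11. By definition,

$$\|g(F_1,\dots,F_r)\|_\xi=\langle g,\|F_1\|_\xi,\dots,\|F_r\|_\xi\rangle,\qquad\|\nu x{:}A.F\|_\xi=\|F\|_{\xi.A}.$$

The *codes* of a type, a term and a neutral are

$$N_\xi(A)=\|q_A\|_\xi,\qquad N_\xi(t:A)=\|{\downarrow_A}t^*\|_\xi,\qquad M_\xi(n)=\|\hat n\|_\xi.$$

By Lemma 10, the codes $N$ are invariant under conversion of the term, the type and the context. By Lemma 10(c), $N(A:\mathsf U)=N(A)$ for small $A$.

The codes of $\mathsf U,\mathbb N,\bot,0$ and $\mathsf{refl}$ are distinct constants. The clauses, with Lemmas 10(b) and 18, give the following equations. We omit the scope when it is $\xi$.

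$$\begin{aligned}
N(\Pi x{:}A.B)&=\langle\mathtt{pi},N(A),N_{\xi.A}(B)\rangle\qquad\text{(and likewise for }\Sigma)\\
N(\mathsf{Id}(A,a,b))&=\langle\mathtt{id},N(A),N(a:A),N(b:A)\rangle\\
N(t:\Pi x{:}A.B)&=\langle\mathtt{lam},N_{\xi.A}(t\,x:B)\rangle\\
N(t:\Sigma x{:}A.B)&=\langle\mathtt{pair},N(\pi_1t:A),N(\pi_2t:B[\pi_1t/x])\rangle\\
N(\mathsf S\,t:\mathbb N)&=\langle\mathtt{suc},N(t:\mathbb N)\rangle\\
N(n:T)&=\langle\mathtt{ne},M(n)\rangle\qquad(n\text{ neutral},\ T\text{ positive})\\
M(x)&=\langle\mathtt{var},\ell_x\rangle\\
M(m\,u)&=\langle\mathtt{app},M(m),N(u:A)\rangle\\
M(\pi_im)&=\langle\mathtt{pr}_i,M(m)\rangle\\
M(\mathsf{abort}(m;x.P))&=\langle\mathtt{nabort},M(m),N_{\xi.\bot}(P)\rangle\\
M(\mathsf{rec}(m;x.P;u;x.y.s))&=\langle\mathtt{nrec},M(m),N_{\xi.\mathbb N}(P),N(u:P[0/x]),N_{\xi.\mathbb N.P}(s:P[\mathsf Sx/x])\rangle\\
M(\mathsf J(A,a,b,m;x.y.P;d))&=\langle\mathtt{nj},M(m),N_{\xi.A.\mathsf{Id}(A,a,x)}(P),N(d:P[a/x,\mathsf{refl}/y])\rangle
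\end{aligned}\tag{E}$$

In each equation, the codes on the right are strictly smaller than the code on the left.

**Proposition 19 (Deep normalisation).** *Boundedness implies Property 4.*

*Proof.* We use strong induction on the code, for all scopes at once. We show that types and terms are d.n., and that each well-typed neutral is d.n. with one of its types as inferred type.

For a type, or a term and its type, Proposition 17 provides whnfs, and the code is unchanged by preservation. By classification, one case of the definition of d.n. applies. By (E), its premises concern well-typed objects with smaller codes.

A variable is d.n. For any other neutral, the principal argument is d.n. by induction. Its inferred type reduces to a whnf, which has the expected former and components by uniqueness of types and Property 2. The remaining premises again have smaller codes by (E). ∎

**Lemma 20 (Codes are faithful).** *In any scope, types with the same code are convertible, and so are terms of a common type with the same code. If $n,n'$ are well-typed neutrals, $M(n)=M(n')$ and $\Gamma\vdash n:T$, then $\Gamma\vdash n\sim n':T$.*

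*Proof.* By strong induction on the common code. We may replace types and terms by their whnfs. At $\Pi$ and $\Sigma$ types, (E) and the induction hypothesis equate the applications or the projections, and η concludes.

For types, and for terms at a positive type, the tag shows that both sides are neutral or that they have the same head. In the first case we use the hypothesis for $M$. In the second we compare components from left to right. Once the earlier components are convertible, the later ones lie in convertible contexts and types, so the hypothesis applies to them. Two terms $\mathsf{refl}$ of one type have convertible annotations by Property 2.

For neutrals, equal codes of variables mean equal variables, as $\ell$ is injective. Otherwise the eliminators agree, and their principal arguments are related by $\sim$ by induction. The types of these arguments are thus convertible. By Property 2, so are the domains in an application and the annotations $A,a,b$ in $\mathsf J$. We compare the remaining arguments from left to right as before, and apply the congruence rule of $\sim$. ∎

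**Proposition 21 (Term-level injectivities).** *Boundedness implies Property 3.*

*Proof.* For (a), convertible whnfs have equal codes. By (E), they are both neutral, or they have the same constructor and arguments with equal codes. We apply Lemma 20 from left to right. The annotations of $\mathsf{refl}$ are handled by Property 2.

For (b), we first prove the following claim. If $\|{\downarrow_T}({\uparrow_T}v)\|_\xi=\|{\downarrow_T}({\uparrow_T}v')\|_\xi$ with $\xi=(\Gamma,\ell,k)$, then $\|v\|_{(\Gamma,\ell,k')}=\|v'\|_{(\Gamma,\ell,k')}$ for some $k'\ge k$.

We use induction on $N_\xi(T)$, and may assume $T$ canonical.

- If $T$ is positive, Lemma 18 gives the claim with $k'=k$.
- If $T=\Sigma x{:}A.B$, apply the hypothesis at $A$ to $\mathtt{pr}_1(v)$ and $\mathtt{pr}_1(v')$.
- If $T=\Pi x{:}A.B$, apply it at $B$, in $\xi.A$, to $\mathtt{app}(v,{\downarrow_A}x)$ and $\mathtt{app}(v',{\downarrow_A}x)$. The variable $x$ can then be dropped from the scope, since $v,v'$ do not mention it.

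In the last two cases, injectivity of the coding concludes.

Now let $\Gamma\vdash n\equiv n':T$ be neutrals. By Lemma 18, the claim applies to $\hat n$ and $\hat n'$. So $M(n)=M(n')$ in some scope $(\Gamma,\ell,k')$, and Lemma 20 gives $\Gamma\vdash n\sim n':T$. ∎

## 6 Properties of the algorithms

### 6.1 The equivalence

*Proof of Theorem 9.* Property 2 holds outright by Proposition 12. We show that every item is equivalent to boundedness, item 2.

Assume boundedness. Propositions 17, 19 and 21 give items 3 and 4 and Property 3. Theorem 8 then gives item 5, which implies items 6, 7 and 8. Item 7 implies item 9, by testing conversion with $0$.

For item 1, let $p$ be a closed inhabitant of $\Sigma x{:}\mathbb N.\mathsf{Id}(\mathbb N,f\,x,0)$. By canonicity, $\pi_1p\equiv\bar k$ for some $k$. The closed term $\pi_2p$ reduces to $\mathsf{refl}$, so Property 2 gives $f\,\bar k\equiv0$. By Lemma 11, $f(k)=0$.

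Conversely, each item implies boundedness.

- Item 1 does by Proposition 14, item 3 by Lemma 11, and item 9 by Proposition 13. Item 7 implies item 9.
- Item 8 implies item 9. Indeed, by Property 2, $\vdash\mathsf{refl}_{\mathbb N,0}:\mathsf{Id}(\mathbb N,0,n)$ holds exactly when $n\equiv0$.
- Item 4 implies item 3, by induction on the derivation that a closed $n:\mathbb N$ is d.n., using preservation.
- Item 6 implies item 3. On the closed input $(n,n)$ at $\mathbb N$, either checker reduces $n$ to $0$ or to $\mathsf S\,m$, and in the second case calls itself on $(m,m)$. Induction on the length of the run shows that $n$ is convertible to a numeral. ∎

Theorem 8 is needed only to reach items 5, 6 and 8. Under boundedness, codes can be computed by enumerating derivations, and comparing them decides conversion by Lemma 20.

**Corollary 22 (No self-certification).** *If MLTT is consistent, it proves none of the arithmetical statements 1–9. In particular, there is no program that MLTT proves to decide its own conversion or its own typing.*

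*Proof.* In HA, each statement implies weak-head normalisation. This implies consistency, since a closed whnf of type $\bot$ would be neutral. MLTT is recursively axiomatised and interprets HA, so Gödel's second incompleteness theorem applies. ∎

**Corollary 23 (Certification from a model).** *Suppose closed terms of type $\mathbb N$ can be assigned natural numbers $\mu(n)$, invariantly under conversion, with $\mu(\mathsf S\,n)=\mu(n)+1$. Then both checkers are decision procedures.*

*Proof.* The number $\mu(n)+1$ bounds $n$. ∎

The set-theoretic model provides such a $\mu$. Its soundness is therefore the only step of a full certification that has to go beyond arithmetic.

### 6.2 Extensions and limits

**Partial guarantees.** Positive soundness of both checkers is provable in HA, by Theorem 8 and Proposition 12. Theorem 9 shows that termination of either checker implies termination and negative soundness of both. It gives no lower bound on the strength of negative soundness alone.

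**Other theories.** Our proofs use the closure of MLTT under the translations, and this must be checked again for any extension. It can fail. Adding an inert constant of type $\mathbb N$ breaks canonicity but leaves conversion decidable, since the constant behaves like a variable. We have not treated universe hierarchies, definitional unit types or strict propositions.

## 7 Conclusion, related and future work

For MLTT, normalisation is exactly the price of a fully certified conversion checker, whatever the algorithm. Over HA, it is the same assumption as Σ₁-soundness.

**Certified checkers.** Abel, Öhman and Vezzosi [1] and Adjedj et al. [2] obtain decidability from a logical relation. MetaRocq [19] postulates normalisation. The closest work is [15], whose sufficient conditions we turn into an equivalence.

Felicissimo, Lennon-Bertrand and Leray [11] start from the existence of normal forms for the terms being compared. Our hypotheses mention neither normal forms nor open terms. On the other hand, their result applies to one term at a time, and covers unit types and general universe structures. Ours is global, and covers identity types. The injectivity proofs of [6, 9] use domains, and [6] handles non-normalising theories. We claim no novelty for the statement of Proposition 12.

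**Decidability and logical strength.** Meyer and Reinhold [16] and Howe [14] derive undecidability from Girard's paradox, and Coquand and Herbelin [8] build looping combinators in a class of inconsistent pure type systems. Our infinite numbers play the role of looping combinators, but arise from any diverging term, in the presence of large elimination. To our knowledge, the implication from decidability to normalisation is new.

The link between normalisation and reflection principles is traditional for Gödel's T and for System F [13, 21]. Proposition 14 adapts the usual formalised realisability argument.

**Translations.** Storing extra data in the universe comes from syntactic models [5]. The translation of Proposition 12 is a variant of parametricity [4], and making all types inhabited follows the exceptional translation [17]. Section 5.2 internalises normalisation by evaluation [3], and descending along a numerical value recalls Gandy's method [12]. Coquand [7] suggested expressing normalisation proofs as program transformations. Costs and potentials come from the analysis of functional programs [10, 18]. Here they are arranged so that dependent typing survives and each step exposes a successor even when evaluation diverges.

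**Future work.** The translations need no additional universe, which suggests trying them on hierarchies and on general inductive families. A mechanisation along these lines could let a verified kernel rest on Σ₁-soundness of its logic in place of a normalisation axiom.
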